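# Efficient Decoding for the Multi-Label Jaccard Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jaccard measure, or intersection over union, is a standard performance measure in multi-label classification and segmentation. Convex surrogates of polynomial dimension can approach its Bayes optimal value to any fixed accuracy, but their decoding step searches over all $2^s$ labelings of $s$ labels. Zhang (2026) left open whether this step can be made efficient. We show that it can, and determine the cost. For a given instance, let $\kappa$ be the best achievable expected Jaccard score, and let $\delta=1-\kappa$. For every $r$, we give two decoders for a convex surrogate of dimension $\mathrm{poly}(s,r)$. The first is deterministic, runs in time $2^{O(r)}\mathrm{poly}(s)$, and has regret at most $\delta^2/r$. The second is randomized, runs in time $(2r)^{O(r)}\mathrm{poly}(s)$, and has regret at most $\kappa\delta^2/r$. Both allow arbitrary label dependence and come with a regret transfer bound. Under Gap-ETH, regret $\kappa\delta^2/r$ requires time $2^{\Omega(r)}$ at every level of $\kappa$. We also obtain efficient polynomial-time approximation schemes for the Jaccard median of a list of sets, in both its distance and similarity forms.

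## 1. Introduction

The Jaccard measure scores a predicted set of labels by dividing the size of its intersection with the true set by the size of their union. It is used in multi-label classification (MLC), where the labels may be the tags of a document, and in segmentation, where they are the pixels of an object. It is closely related to the $F_1$-measure, since $J=F_1/(2-F_1)$.

For learning, however, the two measures behave very differently. With $s$ labels, a Bayes optimal prediction for $F_1$ can be computed in polynomial time from $s^2+1$ statistics (Dembczyński et al., 2011), and these can be learned with a convex calibrated surrogate (Zhang et al., 2020). For the Jaccard measure, Bayes optimal prediction is NP-hard (Chierichetti et al., 2010), and every convex calibrated surrogate has dimension at least $2^{s-1}$ (Zhang, 2026).

One must therefore accept a *regret floor*, i.e. some regret that remains after the surrogate has been minimized. Zhang (2026) obtained a floor of $3-2\sqrt2\approx0.17$ in polynomial time, as well as arbitrarily small floors using polynomial-dimensional MinHash surrogates with exhaustive decoding. That paper lists efficient decoding with arbitrarily small floors as an open problem.

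In this paper, we solve this problem. Let $\kappa$ be the optimal expected score under the conditional label distribution, and let $\delta=1-\kappa$. Our results are as follows.

| Regret | Decoding time | Result |
|---|---|---|
| $\delta^2/r$ | $2^{O(r)}\mathrm{poly}(s)$, deterministic | Theorems 3(a) and 7 |
| $\kappa\delta^2/r$ | $(2r)^{O(r)}\mathrm{poly}(s)$, randomized | Theorems 3(b) and 7 |
| $\kappa\delta^2/r$ | $2^{\Omega(r)}$ is necessary under Gap-ETH | Theorem 8 |

In particular, under Gap-ETH, the time needed for regret $\epsilon$ is $2^{\Theta(1/\epsilon)}$ up to polynomial factors. The same time suffices to come within a *factor* $1+\epsilon$ of the Bayes error. The second decoder comes within a factor $1-\epsilon$ of the Bayes score, however small that score is.

Our approach rests on the fact that, once the number of predicted labels is fixed, the expected score is a smooth convex function of the prediction. Sorting the gradient at a rough guess of the optimum then gives a prediction whose regret is quadratic in the error of the guess. The two decoders produce such guesses in different ways.

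**Organization.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 develops the decoders, and Section 5 connects them to a convex surrogate. Section 6 proves the lower bound. Section 7 draws consequences for the Jaccard median.

## 2. Related Work

**Bayes optimal multi-label prediction.** Once the size of the prediction is fixed, the expected $F_1$-measure is linear in the prediction. This underlies the algorithm of Dembczyński et al. (2011) and the surrogates of Zhang et al. (2020), and we use it in Section 4.1. Waegeman et al. (2014) and Zhang (2026) bound the Jaccard regret of an $F_1$-optimal prediction. Dai and Li (2023) give a Bayes optimal Jaccard rule for conditionally independent labels.

**Convex surrogates for the Jaccard measure.** The Lovász hinge (Yu and Blaschko, 2015) is often used for this measure, but is inconsistent (Finocchiaro et al., 2022). The surrogate we use is the signed MinHash surrogate of Zhang (2026), with a larger polynomial number of features. Our contribution is its decoder.

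**The Jaccard median.** For an empirical distribution, Bayes optimal prediction is the Jaccard median problem. Chierichetti et al. (2010) gave a polynomial-time approximation scheme whose exponent grows with $1/\epsilon$. They also ruled out a fully polynomial scheme unless P = NP. This is the closest algorithmic work, and we return to it in Section 7.

**Algorithmic techniques.** We use several familiar tools. Enumeration over a low-rank approximation appears in Frieze and Kannan (1999) and Alon et al. (2013), and linearization for convex maximization in Journée et al. (2010). Our second decoder combines Maurey's sampling argument (Pisier, 1981; see also Barman, 2015) with a variant of random separation (Cai et al., 2006).

## 3. Preliminaries and Background

### 3.1. Problem Setup

**Jaccard measure.** We identify subsets of $[s]$ with vectors in $\{0,1\}^s$, and write $|w|=\|w\|_1$. For a true labeling $y$ and a prediction $z$,
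$$
J(y,z)=\frac{\langle y,z\rangle}{|y|+|z|-\langle y,z\rangle},\qquad J(0,0)=1 .
$$
For a distribution $p$ on $\{0,1\}^s$, define
$$
V(z)=\mathbf E_{y\sim p}J(y,z),\qquad \kappa=\max_zV(z),\qquad \delta=1-\kappa .
$$
The *regret* of $z$ is $\kappa-V(z)$. Since $J(y,0)+\sum_jJ(y,e_j)=1$ for every $y$, we have $\kappa\ge1/(s+1)$.

**Learning goal.** Let $D$ be a distribution on $\mathcal X\times\{0,1\}^s$, and let $\kappa(x),\delta(x)$ be the above quantities for $p(\cdot\mid x)$. The Jaccard regret of a classifier $h$ is
$$
\mathrm{regret}^J_D[h]=\mathbf E_x[\kappa(x)]-\mathbf E[J(y,h(x))],
$$
where the last expectation includes any randomness in $h$.

A surrogate method learns a function $\mathbf u:\mathcal X\to\mathbb R^d$ by minimizing a convex loss $\psi(y,\cdot)$, and predicts with $\mathrm{decode}\circ\mathbf u$. We write $\mathrm{regret}^\psi_D[\mathbf u]$ for the excess of $\mathbf E\,\psi(y,\mathbf u(x))$ over its infimum among measurable functions.

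### 3.2. MinHash and Gap-ETH

**MinHash (Broder, 1997).** Order a finite set uniformly at random. Let $\mathrm{first}(A)$ be the first element of a subset $A$, with $\mathrm{first}(\emptyset)=\bot$. Then
$$
\mathbf P\big(\mathrm{first}(A)=\mathrm{first}(B)\big)=J(A,B). \tag{1}
$$
In particular, $1-J$ satisfies the triangle inequality.

**Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017).** We use the randomized form of this hypothesis. It asserts that time $2^{\Omega(m)}$ is needed to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates some fixed positive fraction of the clauses. The standard linear-size reductions to bounded-degree Max-Cut (Papadimitriou and Yannakakis, 1991; Alimonti and Kann, 2000) give the following consequence, which is all we use.

> **(MC)** There are constants $\Delta,\gamma,c_0>0$ for which no bounded-error algorithm solves the following problem in time $O(2^{c_0n})$. Given an integer $k$ and a loopless $\Delta$-regular multigraph on $n$ vertices, decide whether its maximum cut is at least $k$ or at most $k-\gamma n$.

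To pass from maximum degree $\Delta$ to regularity, take two copies of the graph and join each vertex $v$ to its twin by $\Delta-\deg(v)$ edges. The maximum cut becomes twice the original one plus the number of added edges.

## 4. Decoding Algorithms

### 4.1. A Convex Extension for Each Prediction Size

Fix $l\in[s]$, and let
$$
a_y=\frac{y}{|y|+l},\qquad g(t)=\frac t{1-t},\qquad K_l=\{w\in[0,1]^s:|w|\le l\}.
$$
A labeling $z$ of size $l$ has $F_1(y,z)=2\langle a_y,z\rangle$ and $J(y,z)=g(\langle a_y,z\rangle)$. Suppressing the dependence on $l$, define
$$
f(w)=\mathbf E\,g(\langle a_y,w\rangle)\quad(w\in K_l),\qquad q=\mathbf E\,a_y=\nabla f(0),\qquad Q=\mathbf E\,a_ya_y^\top .
$$
Thus $f(z)=V(z)$ for labelings of size $l$. We write $\|v\|_Q^2=v^\top Qv$.

**Proposition 1.**

(a) *For $w,w'\in K_l$,*
$$0\le f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le8\|w'-w\|_Q^2 .$$

(b) *If $z=\sum_iz_i\in K_l$ with all $z_i\ge0$, then*
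$$0\le f(z)-\sum_if(z_i)\le8\sum_{i\ne i'}z_i^\top Qz_{i'} .$$

(c) *We have $0\le Q_{jk}\le q_j/l$ and $\sum_kQ_{jk}\le q_j$. Every labeling $z$ of size $l$ satisfies $\langle q,z\rangle\le\kappa$.*

*Proof.* For $w\in K_l$,
$$0\le\langle a_y,w\rangle\le\frac{\min(|y|,l)}{|y|+l}\le\frac12 .$$
On $[0,\frac12]$, we have
$$
1\le g'\le4,\qquad 2\le g''\le16,\qquad 0\le g'''\le96. \tag{2}
$$
Part (a) is then Taylor's theorem. Part (b) follows by induction from
$$
g(t+t')-g(t)-g(t')=\int_0^t\!\!\int_0^{t'}g''(x+x')\,dx'\,dx\in[0,16tt'] . \tag{3}
$$
Part (c) follows from $\|a_y\|_\infty\le1/l$, $\|a_y\|_1\le1$ and $t\le g(t)$. ∎

The decoders access $p$ only through the following quantities.

**Definition 2 (Accurate estimates).** Estimates for $p$ are *$\eta$-accurate* if they give $V(0)$ to within $\eta$ and, for each $l$, provide:

- a symmetric matrix $\widehat Q$ with $Q\preceq\widehat Q\preceq Q+\eta I$;
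- for any queried $w\in K_l$, the value $f(w)$ and each coordinate of $\nabla f(w)$, to within $\eta$.

Note that $|\widehat Q_{jk}-Q_{jk}|\le\eta$. Throughout, $\eta\le1$, and in this section a query takes unit time.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every integer $r\ge1$ and every $p$, given $\eta$-accurate estimates with $\eta=c/(r^3s^4)$:*

(a) *a deterministic algorithm finds a labeling of regret at most $\delta^2/r$ in time $2^{O(r)}\mathrm{poly}(s)$;*

(b) *a randomized algorithm finds a labeling of expected regret at most $\kappa\delta^2/r$ in time $(2r)^{O(r)}\mathrm{poly}(s)$.*

Both algorithms use the following subroutine.

**Rounding a guess.** Let $w\in\mathbb R^s$, $B\subseteq[s]$ and $0\le n\le\min(l,|B|)$. The procedure $\mathrm{Round}(w,B,n)$ first finds $\bar w$ minimizing $\|\bar w-w\|_{\widehat Q}$ over the polytope
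$$\{v\in[0,1]^s:\ \mathrm{supp}(v)\subseteq B,\ |v|=n\}.$$
This is a convex quadratic program, which can be solved in polynomial time (Kozlov et al., 1980). The procedure then returns the $n$ labels of $B$ with the largest estimated coordinates of $\nabla f(\bar w)$.

**Lemma 4.** *Let $\hat z=\mathrm{Round}(w,B,n)$. For every $z\subseteq B$ of size $n$,*
$$f(\hat z)\ge f(z)-8\|w-z\|_{\widehat Q}^2-2s\eta .$$

*Proof.* By Proposition 1(a) and the choice of $\hat z$,
$$
\begin{aligned}
f(\hat z)&\ge f(\bar w)+\langle\nabla f(\bar w),\hat z-\bar w\rangle\\
&\ge f(\bar w)+\langle\nabla f(\bar w),z-\bar w\rangle-2s\eta\\
&\ge f(z)-8\|z-\bar w\|_Q^2-2s\eta .
\end{aligned}
$$
Optimality of $\bar w$ gives $(\bar w-w)^\top\widehat Q(z-\bar w)\ge0$. Hence $\|z-\bar w\|_Q\le\|z-\bar w\|_{\widehat Q}\le\|z-w\|_{\widehat Q}$. ∎

### 4.2. Regret Relative to the Bayes Error

The first algorithm searches around the $F_1$-optimal labeling of each size. Both the distance from this labeling to the optimum and the spread of $y$ around it are controlled by $\delta$, which is why $\delta^2$ appears.

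> **Algorithm 1** (parameter $r$)
>
> If $r\ge s$, list all labelings. Otherwise, list $0$ and do the following for each $l\in[s]$.
>
> 1. Let $z_0$ consist of the $l$ labels with the largest estimated $q_j$. Set $\Pi=I-z_0z_0^\top/l$.
> 2. Compute orthonormal eigenvectors $v_1,\dots,v_r$ for the $r$ largest eigenvalues of $R=\Pi\widehat Q\Pi$.
> 3. For each $n\in\{0,\dots,l\}$ and each $\nu\in\mathbb Z^r$ with $\|\nu\|_2^2\le r$, list $\mathrm{Round}(w,[s],l)$, where
> $$w=\Big(1-\frac nl\Big)z_0+\sqrt{\frac{2n}r}\;\Pi\sum_{i=1}^r\nu_iv_i .$$

We treat the eigendecomposition and square roots as exact. With polynomially many bits, one can work with a matrix and guesses that differ from these by exponentially small amounts, which the $O(s^2\eta)$ term below absorbs.

**Proposition 5.** *Algorithm 1 runs in time $8^r\mathrm{poly}(s)$ and lists a labeling of regret at most $96\,\delta^2/r+O(s^2\eta)$.*

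*Proof.* The case $r\ge s$ is immediate, so assume $r<s$. Each $\nu$ has $\|\nu\|_1\le r$. There are therefore at most $2^r\binom{2r}r\le8^r$ choices, which gives the running time.

Let $z^*$ be optimal. Since $0$ is listed, we may assume $z^*\ne0$. Consider $l=|z^*|$ and $n=|z^*\setminus z_0|$. For a labeling $z$ of size $l$, put
$$
\ell(y,z)=1-2\langle a_y,z\rangle=\frac{\|y-z\|_2^2}{|y|+l}.
$$
Since $(|y|+l)/2\le|y\cup z|\le|y|+l$, we have $\ell\le1-J\le2\ell$. By the choice of $z_0$,
$$
\mathbf E\,\ell(y,z_0)\le\mathbf E\,\ell(y,z^*)+4s\eta\le\delta',\qquad\text{where }\delta'=\delta+4s\eta .
$$
The triangle inequality now gives
$$
\frac nl\le\frac{2n}{l+n}=1-J(z_0,z^*)\le2\delta'+\delta\le3\delta'. \tag{4}
$$
Moreover $\Pi y=\Pi(y-z_0)$, so
$$
\operatorname{tr}R\le\mathbf E\frac{\|y-z_0\|_2^2}{(|y|+l)^2}+s\eta\le\frac{\delta'}l+s\eta. \tag{5}
$$

Write $z^*=(1-n/l)z_0+x$, where $x=\Pi z^*$ satisfies $\|x\|_2^2\le\|z^*-z_0\|_2^2=2n$. Let $\nu_i$ be $\langle x,v_i\rangle/\sqrt{2n/r}$ rounded toward zero, with $\nu=0$ if $n=0$. Then $\|\nu\|_2^2\le r$, so the algorithm tries the corresponding $w$.

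Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $R$. Since $\lambda_{r+1}\le\operatorname{tr}R/r$,
$$
\begin{aligned}
\|z^*-w\|_{\widehat Q}^2&=\Big\|x-\sqrt{2n/r}\,\sum_i\nu_iv_i\Big\|_R^2\\
&\le\frac{2n}r\sum_{i\le r}\lambda_i+2n\lambda_{r+1}\le\frac{4n}r\operatorname{tr}R .
\end{aligned}
$$
By (4) and (5), this is at most $12\delta'^2/r+4s^2\eta$. Lemma 4 completes the proof. ∎

### 4.3. Regret Relative to the Bayes Score

When $\kappa$ is small, Proposition 5 says little. A sample of $r$ labels from the optimum would be a good enough guess, but trying all such samples takes time $s^r$. The second algorithm avoids this cost. It samples sparsely from all labels and splits the sample into weakly interacting groups. It then rounds each group within its own block of labels, and assembles the results by dynamic programming.

> **Algorithm 2** (parameter $r$)
>
> Set $\theta=1/(10r^3)$ and list $0$. For each $l\in[s]$ and each power of two $\bar\kappa\in[1/(s+1),1]$, set $m=\min(r,l)$ and $\tau=\theta\bar\kappa/l^2$, and do the following.
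>
> 1. Call $j$ *heavy* if $\widehat Q_{jk}\ge2\tau$ for more than $l/\theta^2$ labels $k$, and *light* otherwise. For light $j$, let $N(j)$ be the set of light $k$ with $\widehat Q_{jk}\ge2\tau$. For heavy $j$, let $N(j)=\emptyset$. Write $N(A)=\bigcup_{j\in A}N(j)$.
> 2. Call distinct labels $j,j'$ *linked* if $|N(j)\cap N(j')|\ge\theta l$.
> 3. Repeat the following trial $\lceil4(r/\theta^6)^r\ln(s+1)\rceil$ times.
>    - Put each label in a set $\Gamma$ independently with probability $\theta^6/l$. Let $\Gamma_1,\Gamma_2,\dots$ be the connected components of the link graph induced on $\Gamma$.
>    - For $i\ge1$, let $B_i$ contain the labels that lie in $N(\Gamma_i)$ and in no other $N(\Gamma_{i'})$, and let $w_i=(l/m)\mathbf 1_{\Gamma_i}$. Let $B_0$ contain all remaining labels, and let $w_0=0$.
>    - The *options* for block $i$ are $\mathrm{Round}(w_i,B_i,n)$ and $\mathrm{Round}(0,B_i,n)$, for $0\le n\le\min(l,|B_i|)$.
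>    - By dynamic programming over the total size, choose one option per block so that the sizes sum to $l$ and the sum of estimated $f$-values is largest. List the union of the chosen options.

**Proposition 6.** *Let $\eta\le1/(20r^3s^3)$. Algorithm 2 runs in time $(2r)^{O(r)}\mathrm{poly}(s)$. With probability at least $1-1/(s+1)$, it lists a labeling of regret at most $144\,\kappa/r+O(s^2\eta)$.*

*Proof.* Each trial takes polynomial time, which gives the running time. As before, we may assume that an optimal labeling $z^*$ is nonzero. Consider $l=|z^*|$ and $\bar\kappa\in[\kappa,2\kappa)$. Since $\kappa\ge1/(s+1)$, we have $\eta\le\tau$.

*Step 1: Degree bounds.* By Proposition 1(c), a heavy label $j$ has
$$q_j\ge\sum_kQ_{jk}>\frac{\tau l}{\theta^2}\ge\frac{\kappa}{\theta l}.$$
As $\langle q,z^*\rangle\le\kappa$, at most $\theta l$ labels of $z^*$ are heavy.

The relation $k\in N(j)$ is symmetric, and $|N(j)|\le l/\theta^2$. Hence
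$$
\sum_{j'}|N(j)\cap N(j')|=\sum_{k\in N(j)}|N(k)|\le l^2/\theta^4 ,
$$
so each label is linked to at most $l/\theta^5$ others.

*Step 2: A successful trial.* Let $A=\Gamma\cap z^*$. Then
$$
\mathbf P(|A|=m)\ge\binom lm\Big(\frac{\theta^6}l\Big)^m(1-\theta^6)\ge\frac12\Big(\frac{\theta^6}r\Big)^r .
$$
Condition on $|A|=m$. Then $A$ is a uniformly random $m$-subset of $z^*$, and labels outside $z^*$ are still sampled independently. The vector $w=(l/m)\mathbf 1_A$ has mean $z^*$.

If $m=l$, then $w=z^*$. Otherwise $m=r$. In that case, since the variance of a hypergeometric variable is at most its mean, each $y$ satisfies
$$
\operatorname{Var}\langle a_y,w\rangle\le\frac lr\cdot\frac{\langle y,z^*\rangle}{(|y|+l)^2}\le\frac{\langle a_y,z^*\rangle}r .
$$
In both cases, $\mathbf E\|w-z^*\|_Q^2\le\kappa/r$. Consider the following events.

- (E1) $\|w-z^*\|_Q^2\le10\kappa/r$.
- (E2) $\langle q,w\rangle\le10\kappa$.
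- (E3) All labels of $A$ are light.
- (E4) No label of $\Gamma\setminus A$ is linked to a label of $A$.
- (E5) At most $\theta l$ labels of $z^*$ lie in $N(\Gamma\setminus A)$.

Each fails with conditional probability at most $1/10$. For (E1) and (E2), this is Markov's inequality. For (E3) and (E4), Step 1 and a union bound give failure probability at most $m\theta$. For (E5), each label lies in $N(\Gamma\setminus A)$ with probability at most $(l/\theta^2)(\theta^6/l)=\theta^4$, so Markov's inequality gives failure probability at most $\theta^3$.

Thus a trial satisfies $|A|=m$ and (E1)–(E5) with probability at least $\frac14(\theta^6/r)^r$. With probability at least $1-1/(s+1)$, some trial does. Fix such a trial.

*Step 3: The blocks interact weakly.* By (E4), each $\Gamma_i$ is contained in $A$ or disjoint from it. Let $w_i'=w_i$ in the first case and $w_i'=0$ in the second, and let $w_0'=0$. Let $z_i=z^*\cap B_i$. Then $\sum_iw_i'=w$ and $\sum_iz_i=z^*$. We claim that
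$$
X:=\sum_{i\ne i'}w_i'^{\top}Qz_{i'}\le4\kappa/r. \tag{6}
$$

Call $k\in z^*$ *exceptional* if it is heavy, or lies in $N(\Gamma\setminus A)$, or lies in $N(j)\cap N(j')$ for some $j,j'\in A$ in different components. Such $j,j'$ are not linked, so there are at most
$$\Big(2+\binom m2\Big)\theta l\le3r^2\theta l$$
exceptional labels. By Proposition 1(c) and (E2), each contributes at most $(Qw)_k\le\langle q,w\rangle/l\le10\kappa/l$ to $X$.

Now let $k\in z_{i'}$ be non-exceptional, and let $j\in\Gamma_i\subseteq A$ with $i\ne i'$. If $k$ were in $N(j)$, it would belong to $B_i$. So $k\notin N(j)$. Both labels are light, and therefore $Q_{jk}\le2\tau+\eta\le3\tau$. Together, these pairs contribute at most $3\tau|w||z^*|\le6\theta\kappa$.

Hence $X\le30r^2\theta\kappa+6\theta\kappa\le4\kappa/r$, proving (6).

*Step 4: Assembling the blocks.* Expand $\|\sum_i(w_i'-z_i)\|_Q^2$, and discard the nonnegative terms $w_i'^\top Qw_{i'}'$ with $i\neq i'$. By (E1) and (6),
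$$
\sum_i\|w_i'-z_i\|_Q^2+\sum_{i\ne i'}z_i^\top Qz_{i'}\le\|w-z^*\|_Q^2+2X\le18\kappa/r. \tag{7}
$$
The labelings $\hat z_i=\mathrm{Round}(w_i',B_i,|z_i|)$ form a feasible choice of options. There are at most $s+1$ blocks, and $\sum_i\|w_i'-z_i\|_2^2\le l^2+l$. So Lemma 4, Proposition 1(b) and (7) give
$$
\begin{aligned}
\sum_if(\hat z_i)&\ge\sum_if(z_i)-8\sum_i\|w_i'-z_i\|_Q^2-O(s^2\eta)\\
&\ge f(z^*)-144\kappa/r-O(s^2\eta).
\end{aligned}
$$
The options chosen by the dynamic program have total $f$-value at most $2(s+1)\eta$ below this. They are disjoint, and their union has size $l$. By Proposition 1(b), the score of the union is at least their total $f$-value. ∎

### 4.4. Proof of Theorem 3

Let $r'=1000r$. For (a), run Algorithm 1 with parameter $r'$. For (b), run both algorithms with parameter $r'$. Return the listed labeling with the largest estimated score, which loses at most $2\eta$ against the best one listed.

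Choose $c$ small enough that Proposition 6 applies and that all terms involving $\eta$ sum to at most $e=1/(128rs^2)$. In both (a) and (b), the regret is then always at most
$$96\delta^2/r'+e. \tag{8}$$

Suppose first that $\delta<1/(4s)$. Every $z\ne z^*$ has $1-J(z,z^*)\ge1/s$. By the triangle inequality, its regret is at least $1/s-2\delta>1/(2s)$. This exceeds (8), so the output is $z^*$.

Suppose now that $\delta\ge1/(4s)$. Since $\kappa\ge1/(s+1)$ and $\max(\kappa,\delta)\ge\frac12$, we have $\kappa\delta^2\ge1/(32s^2)$. Hence $e\le\kappa\delta^2/(4r)$. So (8) proves (a), and it also proves (b) when $\kappa\ge\frac12$.

When $\kappa<\frac12$, we have $\delta^2>\frac14$, and Algorithm 2 fails with probability at most $1/(s+1)\le\kappa$. The expected regret is therefore at most
$$
\frac{144\kappa}{r'}+\kappa\cdot\frac{96\delta^2}{r'}+e\le\Big(\frac{672}{1000}+\frac14\Big)\frac{\kappa\delta^2}r\le\frac{\kappa\delta^2}r .\qquad∎
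$$

## 5. Regret Transfer Bound

We now obtain the estimates of Definition 2 from a convex surrogate. The decoders query $f$ at fractional points. To answer these queries, we represent such points as sets by replicating labels, a standard device for weighted MinHash (Haveliwala et al., 2000).

**The surrogate.** Given $r$, take $\eta$ from Theorem 3, and set
$$
\sigma=\frac{\eta}{250s},\qquad\zeta=\sigma^3,\qquad G=\lceil4/\zeta\rceil,\qquad\Omega=[2s]\times[G].
$$
Represent a labeling $y$ by $\Omega_y=\{(j,i):j\le s,\ y_j=1\}$. Draw $d$ independent random orders of $\Omega$ and $d$ independent uniformly random sign functions $\xi_t:\Omega\cup\{\bot\}\to\{\pm1\}$. Define
$$
\Phi(A)=\frac1{\sqrt d}\big(\xi_t(\mathrm{first}_t(A))\big)_{t=1}^d,\qquad\psi(y,u)=\|u-\Phi(\Omega_y)\|_2^2 .
$$
Only the first copy of each label affects $\Phi(\Omega_y)$, so $\psi$ has the same distribution as the signed MinHash surrogate of Zhang (2026). Minimizing it amounts to solving $d$ least-squares problems with binary targets.

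**Theorem 7.** *For some $d=\mathrm{poly}(s,r)$, there are a deterministic mapping $\mathrm{decode}_1$, computable in time $2^{O(r)}\mathrm{poly}(s)$, and a randomized mapping $\mathrm{decode}_2$, computable in time $(2r)^{O(r)}\mathrm{poly}(s)$, with the following property. With probability at least $1-2^{-s}$ over $\Phi$, for all $D$ and all measurable $\mathbf u:\mathcal X\to\mathbb R^d$,*
$$
\begin{aligned}
\mathrm{regret}_D^J[\mathrm{decode}_1\circ\mathbf u]&\le\frac{\mathbf E_x[\delta(x)^2]}r+\zeta^{-2}\,\mathrm{regret}_D^\psi[\mathbf u],\\
\mathrm{regret}_D^J[\mathrm{decode}_2\circ\mathbf u]&\le\frac{\mathbf E_x[\kappa(x)\delta(x)^2]}r+\zeta^{-2}\,\mathrm{regret}_D^\psi[\mathbf u].
\end{aligned}
$$
*Here $\zeta^{-2}=\mathrm{poly}(s,r)$.*

*Proof.* Let $w\in K_l$ have entries that are multiples of $1/G$. Let $\Omega_{w,l}$ consist of the points $(j,i)$ with $j\le s$ and $i\le Gw_j$, together with the lexicographically first $G(l-|w|)$ points with $j>s$. Then
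$$|\Omega_y|=G|y|,\qquad|\Omega_{w,l}|=Gl,\qquad|\Omega_y\cap\Omega_{w,l}|=G\langle y,w\rangle,$$
and so $J(\Omega_y,\Omega_{w,l})=g(\langle a_y,w\rangle)$.

By (1), $\langle\Phi(A),\Phi(B)\rangle$ is an average of $d$ independent signs with mean $J(A,B)$. By Hoeffding's inequality, it deviates from this mean by more than $\zeta$ with probability at most $2e^{-d\zeta^2/2}$. Apply this to all pairs in which $A$ is some $\Omega_y$ and $B$ is empty or some $\Omega_{w,l}$. There are at most $2^s(s+1)(G+1)^s$ such pairs. Hence $d=O(\zeta^{-2}s\log G)$ suffices for all deviations to be at most $\zeta$ with probability at least $1-2^{-s}$. Assume that this event holds.

Fix $p$, let $\mu=\mathbf E_{y\sim p}\Phi(\Omega_y)$, and suppose that $\|u-\mu\|_2\le\zeta$. We construct $\eta$-accurate estimates from $u$.

*Values.* Given $w\in K_l$, round its entries down to multiples of $1/G$ to obtain $w^-$. Estimate $f(w)$ by $\langle u,\Phi(\Omega_{w^-,l})\rangle$. Since $\Phi$ takes unit-norm values, (2) shows that the error is at most $\zeta+\zeta+4/G\le3\zeta\le\eta$. Likewise, $\langle u,\Phi(\emptyset)\rangle$ estimates $V(0)$ to within $2\zeta$.

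*Gradients.* The points $(1-\sigma)w$ and $(1-\sigma)w+\sigma e_j$ lie in $K_l$, within $\ell_\infty$ distance $\sigma$ of $w$. By (2) and $\|a_y\|_1\le1$,
$$
\left|\frac{f((1-\sigma)w+\sigma e_j)-f((1-\sigma)w)}\sigma-\partial_jf(w)\right|\le16\sigma .
$$
Using estimated values adds an error of at most $6\zeta/\sigma$, so the total is at most $\eta$.

*The matrix $Q$.* By (2), (3) and $g''(0)=2$, for all $j,k$ (including $j=k$),
$$
\left|\frac{f(\sigma e_j+\sigma e_k)-f(\sigma e_j)-f(\sigma e_k)}{2\sigma^2}-Q_{jk}\right|\le96\sigma .
$$
Using estimated values adds at most $9\zeta/(2\sigma^2)\le5\sigma$. The resulting symmetric matrix is within $101s\sigma\le\eta/2$ of $Q$ in spectral norm. Adding $(\eta/2)I$ therefore gives a valid $\widehat Q$.

For any $u$, define $\mathrm{decode}_1(u)$ and $\mathrm{decode}_2(u)$ by running the algorithms of Theorem 3(a) and 3(b) on these estimates. If some $\widehat Q$ is not positive semidefinite, return $0$ instead.

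When $\|u-\mu\|_2\le\zeta$, the guarantees of Theorem 3 apply. Otherwise the regret is at most $1\le\zeta^{-2}\|u-\mu\|_2^2$. Now take $p=p(\cdot\mid x)$ and $u=\mathbf u(x)$, and average over $x$. The result follows since $\mathrm{regret}^\psi_D[\mathbf u]=\mathbf E_x\|\mathbf u(x)-\mu(x)\|_2^2$. ∎

**Remark.** The Bayes error is $\mathbf E_x\delta(x)$ and the Bayes score is $\mathbf E_x\kappa(x)$. As the surrogate regret vanishes, the error of $\mathrm{decode}_1$ is therefore asymptotically at most $1+1/r$ times the Bayes error. Similarly, the score of $\mathrm{decode}_2$ is asymptotically at least $1-1/r$ times the Bayes score.

## 6. Lower Bound on Decoding Time

We now show that exponential dependence on $r$ is necessary, even when $p$ is given explicitly as the uniform distribution on a list of labelings (with repetitions allowed).

**Theorem 8.** *Assume Gap-ETH. There is a constant $c_1>0$ such that the following holds for every rational $\kappa_0\in(0,1)$ and every open interval containing $\kappa_0$. No algorithm, given $r$ and a list whose optimal score $\kappa$ lies in that interval, finds a labeling of regret at most $\kappa\delta^2/r$ with probability at least $2/3$ in time $2^{c_1r}$ times a polynomial in the input size.*

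We encode a graph in the covariances of the labels. The marginals are tuned so that the effect of the prediction's size cancels, leaving the cut function.

**Lemma 9.** *Given a loopless $\Delta$-regular multigraph on $[n]$, with $n\ge2$ and $\Delta$ constant, and an integer $M\ge n$, one can construct in time $\mathrm{poly}(M)$ a list of labelings with the following properties. There are $M$ core labels, which are always active, and one label for each vertex. There is a rational number $J_0\in[1-n/M,1]$, with denominator $\mathrm{poly}(M)$, such that for all $S\subseteq[n]$,*
$$
\left|V(\mathrm{core}\cup S)-J_0-\frac{\mathrm{cut}(S)}{4\Delta M^2}\right|\le\frac{Cn^2}{M^3},
$$
*where $C$ is an absolute constant.*

*Proof. Marginals.* Let
$$\omega(\rho)=\frac{M(1-2\rho)-\rho^2n}{M+n}.$$
On the interval $[\frac12-\frac n{8M},\frac12]$, this function is 2-Lipschitz. It is nonnegative at the left endpoint and at most $-1/(8M)$ at the right endpoint. Take a prime $P\in[M^2,2M^2]$. We can then find $\rho$ in the interval such that $2\rho P$ is an integer and
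$$
\Big|\omega(\rho)+\frac1{8M}\Big|\le\frac1{M^2}. \tag{9}
$$

*The distribution.* Greedily partition the edges into $2\Delta$ matchings, some possibly empty, and choose one uniformly at random. Assign pairwise independent fair bits to its edges and to the unmatched vertices, using distinct nonempty parities of $\lceil\log_2(n+1)\rceil$ random bits. An unmatched vertex $j$ takes its own bit as $b_j$. The two endpoints of a matched edge take that edge's bit and its complement.

Independently, choose $t_0,t_1$ uniformly modulo $P$, and let
$$b_j'=\mathbf 1\big[(t_0+t_1j)\bmod P<2\rho P\big].$$
These bits are pairwise independent with mean $2\rho$. Set $y_j=b_jb_j'$. The sample space has size $\mathrm{poly}(M)$. If $e_{jk}$ is the number of edges between distinct vertices $j$ and $k$, then
$$
\mathbf E\,y_j=\rho,\qquad\operatorname{Cov}(y_j,y_k)=-\frac{\rho^2e_{jk}}{2\Delta}. \tag{10}
$$

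*Expanding the score.* Fix $S$, and let
$$m=n-|S|,\qquad T=\sum_{j\in S}y_j,\qquad U=\sum_{j\in[n]\setminus S}y_j .$$
The score of $\mathrm{core}\cup S$ is $J=(M+T)/(M+|S|+U)$. Its denominator has mean $\beta=M+|S|+\rho m\in[M,M+n]$. Let $\bar J=(M+\rho|S|)/\beta\in[1-n/M,1]$.

With $\tilde T,\tilde U$ denoting the centered variables, we have the identity
$$
J-\bar J=(\tilde T-\bar J\tilde U)\left(\frac1\beta-\frac{\tilde U}{\beta^2}+\frac{\tilde U^2}{\beta^2(\beta+\tilde U)}\right).
$$
Here $|\tilde T-\bar J\tilde U|\le n$ and $\beta+\tilde U\ge M$. By (10), both $\operatorname{Var}U$ and $|\operatorname{Cov}(T,U)|$ are at most $n$. Taking expectations gives
$$
\mathbf EJ=\bar J+\frac{\operatorname{Var}U-\operatorname{Cov}(T,U)}{M^2}+O\Big(\frac{n^2}{M^3}\Big). \tag{11}
$$
By (10), regularity, and $\rho=\frac12+O(n/M)$,
$$
\begin{aligned}
\operatorname{Var}U-\operatorname{Cov}(T,U)&=\Big(\rho-\frac{3\rho^2}2\Big)m+\frac{\rho^2}\Delta\mathrm{cut}(S)\\
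&=\frac m8+\frac{\mathrm{cut}(S)}{4\Delta}+O\Big(\frac{n^2}M\Big).
\end{aligned}\tag{12}
$$
Finally, let $J_0=(M+\rho n)/(M+n)$. Then $J_0(1-\rho)-\rho=\omega(\rho)$, so (9) gives
$$
\bar J-J_0=\frac{m\,\omega(\rho)}\beta=-\frac m{8M^2}+O\Big(\frac{n^2}{M^3}\Big). \tag{13}
$$
On substituting (12) and (13) into (11), the terms in $m$ cancel. ∎

*Proof of Theorem 8.* Take an instance of (MC) with $n$ large. Set
$$
\delta_0=1-\kappa_0,\qquad\Lambda=\max\Big(1,\frac{32C\Delta}\gamma\Big),\qquad M=\Big\lceil\frac{\Lambda n}{\delta_0}\Big\rceil,\qquad\epsilon=\frac{\gamma n}{4\Delta M^2}.
$$
The error in Lemma 9 is then at most $\epsilon/8$. Also $J_0\ge\kappa_0$, so $\alpha=\kappa_0/J_0$ lies in $[\kappa_0,1]$.

Add $L=\lceil8/(\alpha\epsilon)\rceil$ new labels. With probability $\alpha$, draw $y$ as in Lemma 9. Otherwise, let $y$ be a single new label chosen uniformly at random. For fixed $\kappa_0$, this distribution is represented by a list of size $\mathrm{poly}(n)$.

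The second component of the mixture contributes at most $1/L\le\alpha\epsilon/8$ to the score of any prediction. Under the first component, adding core labels or deleting new labels never lowers the score. Put $V_0=\alpha\big(J_0+k/(4\Delta M^2)\big)$. Lemma 9 then gives the following two cases.

- If the maximum cut is at least $k$, then $\kappa\ge V_0-\alpha\epsilon/8$.
- If the maximum cut is at most $k-\gamma n$, then $\kappa\le V_0-3\alpha\epsilon/4$.

Thus evaluating the score of any labeling with regret at most $\alpha\epsilon/4$ decides the instance.

We have $\kappa=\kappa_0+O(1/n)$. For large $n$, the score $\kappa$ therefore lies in the given interval, and $\kappa\delta^2\le2\kappa_0\delta_0^2$. Since $M\le2\Lambda n/\delta_0$,
$$
\frac{\alpha\epsilon}4\ge\frac{\gamma\kappa_0\delta_0^2}{64\Delta\Lambda^2n}\ge\frac{\kappa\delta^2}r\qquad\text{for }r=\Big\lceil\frac{128\Delta\Lambda^2n}\gamma\Big\rceil .
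$$
Let $c_1=c_0\gamma/(256\Delta\Lambda^2)$, which does not depend on $\kappa_0$. The supposed algorithm would decide the instance in time $2^{c_0n/2}\mathrm{poly}(n)$, contradicting (MC). ∎

**Remark.** By taking $\mathcal X$ to be a single point and sampling from the list, we see that the same bound applies to the combined training and prediction time of any learning algorithm.

## 7. Relationship with the Approximation Scheme of Chierichetti et al. (2010)

Given sets $y_1,\dots,y_m\subseteq[s]$, the Jaccard median problem asks for $z$ minimizing $\sum_i(1-J(y_i,z))$. In the scheme of Chierichetti et al. (2010), the degree of the polynomial running time grows with $1/\epsilon$. Their scheme also covers weighted sets, which we do not treat.

For a list, all the estimates of Definition 2 can be computed exactly in polynomial time. Theorems 3 and 8 therefore give the following.

**Corollary 10.** *Let $0<\epsilon\le\frac12$.*

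(a) *A set within a factor $1+\epsilon$ of the minimum total Jaccard distance can be found deterministically in time $2^{O(1/\epsilon)}\mathrm{poly}(s,m)$.*

(b) *A set within a factor $1-\epsilon$ of the maximum total Jaccard similarity can be found with probability at least $2/3$ in time $(1/\epsilon)^{O(1/\epsilon)}\mathrm{poly}(s,m)$.*

(c) *Under Gap-ETH, neither task can be solved in time $2^{o(1/\epsilon)}\mathrm{poly}(s,m)$.*

*Proof.* For (a), apply Theorem 3(a) with $r=\lceil1/\epsilon\rceil$. For (b), apply Theorem 3(b) with $r=\lceil3/\epsilon\rceil$, followed by Markov's inequality. Either approximation has regret at most $\epsilon$, so (c) follows from Theorem 8 with $\kappa_0=\frac12$. ∎

To our knowledge, these are the first schemes for either objective in which the degree of the polynomial does not depend on $\epsilon$.

**Remark.** Taking $r=\lceil\log_2s\rceil$ gives regret at most $\delta^2/\log_2s$ in polynomial time, so the floor vanishes as the number of labels grows. Under Gap-ETH, no polynomial-time algorithm has regret $o(1/\log s)$. To see this, suppose that one runs in time $(sm)^a$. Pad the instances of Theorem 8 with labels that are never active, until $s=\lceil2^{c_0n/(2a)}\rceil$. The algorithm then has regret $o(1/n)$ and runs in time $2^{c_0n/2}\mathrm{poly}(n)$, contradicting (MC).

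## 8. Conclusion

We have shown that a polynomial-dimensional convex surrogate for the Jaccard measure can be decoded efficiently with an arbitrarily small regret floor, under arbitrary label dependence. The floor can be made small relative to both the Bayes error and the Bayes score. Under Gap-ETH, the dependence $2^{\Theta(1/\epsilon)}$ is optimal for additive regret and for regret relative to the Bayes error. For regret relative to the Bayes score, a factor $\log(1/\epsilon)$ remains between the exponents of our upper and lower bounds. The constants and polynomial factors in our construction are large, and we have not tried to optimize them.
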